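# A Short Proof of the Kurdyka–Łojasiewicz Rates for a Nonmonotone Accelerated Proximal Gradient Method with Variable Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang introduced a nonmonotone accelerated proximal gradient method with variable stepsize for a coercive, bounded below objective $f+g$, where $f$ has a Lipschitz gradient and $g$ is proper and lower semicontinuous. We give a short, self-contained proof of their convergence theorems. Adding a fixed fraction of the latest decrease back to the objective value produces an eventually monotone sequence. If the Kurdyka–Łojasiewicz inequality holds at the critical points with a desingularizing function proportional to $t^\theta$, then the method terminates finitely for $\theta=1$, and for $0<\theta<1$ all rates follow from one scalar inequality. The argument removes the restriction $\theta>1/4$ from their theorem on the iterates and gives the optimal sublinear exponent. We correct one gradient argument in the printed stepsize rule. The correction changes nothing for quadratic $f$, and an example shows that the theorems are false without it.

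**Keywords** Nonconvex, Nonsmooth, Accelerated proximal gradient method, Nonmonotone method, Kurdyka–Łojasiewicz property, Convergence rate

**Mathematics Subject Classification** 65K10 · 90C26 · 49J52

## 1 Introduction

Many models in imaging and statistical learning lead to the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x).$$

Throughout, $f$ is differentiable with $L_f$-Lipschitz gradient ($L_f>0$), $g$ is proper and lower semicontinuous, and $F$ is coercive and bounded below. No convexity is assumed.

The basic operation for (P) is the proximal gradient mapping

$$T_\lambda(y)=\operatorname*{arg\,min}_z\Big\{g(z)+\langle\nabla f(y),z-y\rangle+\frac1{2\lambda}\|z-y\|^2\Big\}.\tag{1}$$

For $\lambda<1/L_f$, the iteration $x_{k+1}\in T_\lambda(x_k)$ is a descent method. Under the Kurdyka–Łojasiewicz (KŁ) inequality with a power desingularizing function, such methods converge finitely, linearly or sublinearly according to the power [2,8].

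Accelerated methods [3,15] apply $T_\lambda$ at an extrapolated point, so the objective may increase. Ochs et al. [16] and Boţ et al. [6] recover descent for inertial schemes by restricting the parameters and adding a multiple of $\|x_k-x_{k-1}\|^2$ to the objective. Bonettini et al. [5] give an abstract version of this approach. Li and Lin [12] instead safeguard the extrapolation by an ordinary proximal gradient step.

There is also a general KŁ theory of nonmonotone methods. For the averaged rule of Zhang and Hager [21], the algorithm itself supplies a decreasing reference value [7,10,18]. For the maximum rule of Grippo, Lampariello and Lucidi [9], see Qian and Pan [17], Qian et al. [19], and Liu, Mordukhovich and Shen [14]. These three analyses apply the KŁ inequality at the indices where a moving maximum is attained, and use an additional condition to control the steps in between.

Our subject is the method of Liu and Wang [13], in which the objective may rise by at most $\delta<1$ times the preceding decrease. Their main results are rates for the function values and the iterates [13, Theorems 3.1 and 3.2]. After three summability lemmas, their proof divides the indices into two sets and shows that the values decrease along one of them. It then solves a two-step recursion on that set by a case distinction and transfers the estimates to the other set.

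We work instead with the single sequence

$$V_k=F(x_k)+\frac{1+\delta}{2}\big(F(x_{k-1})-F(x_k)\big)^+,\qquad t^+=\max\{t,0\}.$$

Its decrement $d_k^2=V_k-V_{k+1}$ controls the step, the subgradient at $x_{k+1}$, and the gap $V_k-F(x_{k+1})$. Because of the last bound, the KŁ inequality at the *new* point $x_{k+1}$ estimates the *old* value $V_k$ in terms of $d_k$. The resulting recursion is explicit and has one step, so each rate needs at most a tangent line inequality. The proof has no index sets, moving maxima, blocks or gap conditions, and it invokes no abstract convergence theorem or lemma on recursions. It is specific to this acceptance rule and to power desingularizing functions, whereas the general theories cover many other methods.

Several ingredients are borrowed. The square root of a merit decrement is used to measure steps in [10,18,19]. The absorption of a quadratic term into the KŁ inequality parallels the exponent calculus of Li and Pong [11]. The concluding tangent line estimates are classical for explicit descent schemes [1,8], and the resulting exponents are those of [2,8]. Lemmas 2.1 and 2.2 are essentially in [13] and are reproved here. Our contribution is the choice of $V_k$ and the reduction it permits.

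Section 2 states the method, including a necessary correction to its stepsize rule, and shows that accumulation points are critical. Section 3 proves the rates. Section 4 shows that the correction is needed and that the sublinear exponents are optimal.

## 2 The Nonmonotone Accelerated Proximal Gradient Method with Variable Stepsize

Write $F_k=F(x_k)$. The notation $u_k=O(v_k)$ means that $|u_k|\le Mv_k$ for all large $k$, with $M$ independent of $k$. We denote the limiting subdifferential by $\partial$ and put $\operatorname{crit}F=\{x:0\in\partial F(x)\}$.

We use the elementary bound

$$|f(z)-f(y)-\langle\nabla f(y),z-y\rangle|\le\frac{L_f}{2}\|z-y\|^2\tag{2}$$

and three textbook facts about a proper lower semicontinuous function $h$ [20, Chapters 8 and 10]:

- If $x$ minimizes $h$, then $0\in\partial h(x)$.
- If $s$ is continuously differentiable, then $\partial(h+s)=\partial h+\nabla s$.
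- If $z_j\to z$, $h(z_j)\to h(z)\in\mathbb R$ and $\operatorname{dist}(0,\partial h(z_j))\to0$, then $0\in\partial h(z)$.

---

**Algorithm 1** (Liu and Wang [13], with the correction in Remark 1)

**Step 0.** Choose $x_0\in\mathbb R^n$, $\lambda_1>0$, $0<\mu_1<\mu_0<1$, $\delta\in(0,1)$, $c>0$, numbers $\gamma_k\in[0,1)$, and positive summable sequences $\{E_k\}$ and $\{Q_k\}$. Put $y_1=x_0$ and take $x_1\in T_{\lambda_1}(y_1)$.

**Step $k\ge1$.** Let $D_k=f(x_k)-f(y_k)-\langle\nabla f(y_k),x_k-y_k\rangle$. If

$$2|D_k|\le\frac{\mu_0}{\lambda_k}\|x_k-y_k\|^2,\tag{3}$$

put $\lambda_{k+1}=\lambda_k+\min\{1,\lambda_k\}E_k$. Otherwise put $\lambda_{k+1}=\mu_1\|x_k-y_k\|^2/(2|D_k|)$.

*Inertial step.* If

$$\|x_k-x_{k-1}\|^2\le c\,(F_{k-1}-F_k),\tag{4}$$

compute $\hat y=x_k+\gamma_k(x_k-x_{k-1})$ and $\hat x\in T_{\lambda_{k+1}}(\hat y)$. Accept $(y_{k+1},x_{k+1})=(\hat y,\hat x)$ if

$$F(\hat x)\le F_k+\min\{Q_k,\ \delta(F_{k-1}-F_k)\}.\tag{5}$$

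*Zero step.* If (4) or (5) fails, put $y_{k+1}=x_k$ and take $x_{k+1}\in T_{\lambda_{k+1}}(y_{k+1})$.

---

As in [13], we study an infinite sequence generated by the algorithm, so the subproblems encountered are understood to have solutions. This is automatic if $g$ is bounded below. Any solution may be selected, and $F_k$ is finite for $k\ge1$.

**Remark 1** In the preprint [13], $D_k$ is printed with $\nabla f(x_k)$ in place of $\nabla f(y_k)$. We regard this as a misprint, since the proof of Lemma 2.3 there combines its inequalities (15) and (17), whose inner products cancel when both contain $\nabla f(y_{k+1})$. For quadratic $f$, which covers all experiments in [13], the two versions of $D_k$ differ only in sign and define the same algorithm. For general $f$, the printed version can cycle (Section 4.1).

**Lemma 2.1** *There are constants with $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$ for all $k$, and (3) holds for all large $k$.*

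*Proof* See Appendix A. ∎

**Lemma 2.2** *There are $a,b>0$ such that, for all large $k$ and all $z\in\mathbb R^n$,*

$$F_k+a\|x_k-y_k\|^2\le F(z)+b\|z-y_k\|^2,\tag{6}$$

$$\operatorname{dist}(0,\partial F(x_k))\le2b\|x_k-y_k\|.\tag{7}$$

*Proof* Take $a=(1-\mu_0)/(2\lambda_{\max})$ and $b=(L_f+1/\lambda_{\min})/2$. Comparing $x_k$ with $z$ in (1) and adding $f(y_k)$ gives

$$F_k-D_k+\frac{\|x_k-y_k\|^2}{2\lambda_k}\le g(z)+f(y_k)+\langle\nabla f(y_k),z-y_k\rangle+\frac{\|z-y_k\|^2}{2\lambda_k}.$$

Use (3) on the left and (2) on the right to obtain (6). The optimality condition for (1) reads

$$\nabla f(x_k)-\nabla f(y_k)-(x_k-y_k)/\lambda_k\in\partial F(x_k),$$

which gives (7). ∎

For $k\ge2$, define

$$p_k=(F_{k-1}-F_k)^+,\qquad V_k=F_k+\frac{1+\delta}{2}\,p_k.$$

The next lemma is the only place where the two kinds of step are distinguished.

**Lemma 2.3** *For all large $k$ we have $V_{k+1}\le V_k$. With $d_k=\sqrt{V_k-V_{k+1}}$,*

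$$\|x_{k+1}-x_k\|+\|x_{k+1}-y_{k+1}\|+\operatorname{dist}(0,\partial F(x_{k+1}))=O(d_k),\tag{8}$$

$$V_k-F_{k+1}=O(d_k^2).\tag{9}$$

*Proof* For large $k$,

$$\|y_{k+1}-x_k\|^2\le c\,p_k\qquad\text{and}\qquad(F_{k+1}-F_k)^+\le\delta p_k.\tag{10}$$

For an inertial step, this follows from (4), (5) and $0\le\gamma_k<1$. For a zero step, both left sides vanish, since $y_{k+1}=x_k$ and (6) at index $k+1$ with $z=x_k$ gives $F_{k+1}\le F_k$.

By (10), $F_k-F_{k+1}=p_{k+1}-(F_{k+1}-F_k)^+\ge p_{k+1}-\delta p_k$. Adding $\frac{1+\delta}2(p_k-p_{k+1})$ yields

$$V_k-V_{k+1}\ge\frac{1-\delta}{2}\,(p_k+p_{k+1}).$$

Hence $V_{k+1}\le V_k$, and both $p_k$ and $p_{k+1}$ are $O(d_k^2)$. This proves (9), because $V_k-F_{k+1}=d_k^2+\frac{1+\delta}2p_{k+1}$.

Next, (10) gives $\|y_{k+1}-x_k\|=O(d_k)$, and the same instance of (6) gives

$$a\|x_{k+1}-y_{k+1}\|^2\le p_{k+1}+bc\,p_k=O(d_k^2).$$

The triangle inequality and (7) now prove (8). ∎

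**Theorem 2.1** *Let $\{x_k\}$ be generated by Algorithm 1. Then $\{F_k\}$ has a finite limit $F^*$, the sequence $\{x_k\}$ is bounded, and each accumulation point $\bar x$ satisfies $F(\bar x)=F^*$ and $\bar x\in\operatorname{crit}F$.*

*Proof* The sequence $\{V_k\}$ is eventually nonincreasing and is bounded below by $\inf F$. So it has a finite limit $F^*$, and $d_k\to0$. By (9), $F_k\to F^*$, and coercivity makes $\{x_k\}$ bounded.

Let $x_{k_j}\to\bar x$. By (8), $y_{k_j}\to\bar x$, so (6) with $z=\bar x$ gives $F^*\le F(\bar x)$. Lower semicontinuity gives the reverse inequality. Thus $F_{k_j}\to F(\bar x)$, while $\operatorname{dist}(0,\partial F(x_{k_j}))\to0$ by (8). Therefore $0\in\partial F(\bar x)$. ∎

## 3 Convergence Rates of the Function Values and the Iterates

We follow the convention of [13] for the power in the KŁ inequality.

**Definition 3.1** Let $\theta\in(0,1]$. The function $F$ has the *KŁ property with power $\theta$* at $\bar x\in\operatorname{crit}F$ if there are $C,\eta>0$ and a neighborhood $U$ of $\bar x$ such that

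$$\big(F(x)-F(\bar x)\big)^{1-\theta}\le C\operatorname{dist}(0,\partial F(x))\tag{11}$$

for all $x\in U$ with $F(\bar x)<F(x)<F(\bar x)+\eta$.

This is the KŁ inequality for the desingularizing function $\varphi(t)=\frac C\theta t^\theta$. The constant $C$ may depend on $\bar x$.

Put $r_k=V_k-F^*$. For large $k$, this sequence is nonnegative and nonincreasing, and

$$d_k^2=r_k-r_{k+1}\le r_k,\qquad r_k=F_{k+1}-F^*+O(d_k^2).\tag{12}$$

**Lemma 3.1** *Suppose that $F$ has the KŁ property with power $\theta$ at every critical point. If $\theta=1$, then $r_k=0$ for all large $k$. If $\theta<1$ and $\sigma=\min\{\theta,\frac12\}$, then there is $K>1$ such that*

$$r_k^{1-\sigma}\le Kd_k\qquad\text{for all large }k.\tag{13}$$

*Proof* We start with a compactness observation (compare [4, Lemma 6]). There is $M$ such that

$$(F_k-F^*)^{1-\theta}\le M\operatorname{dist}(0,\partial F(x_k))\qquad\text{for all large }k\text{ with }F_k>F^*.\tag{14}$$

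Otherwise, choose $k_1<k_2<\cdots$ such that $F_{k_j}>F^*$ and the inequality fails at $k_j$ with $M=j$. By Theorem 2.1, $F_{k_j}\to F^*$ and a subsequence of $\{x_{k_j}\}$ converges to a critical point with value $F^*$. This contradicts (11) at that point.

Let $\theta<1$. By (14) and (8), $(F_{k+1}-F^*)^+=O\big(d_k^{1/(1-\theta)}\big)$. Since $d_k\to0$, (12) gives

$$r_k=O\big(d_k^{1/(1-\theta)}+d_k^2\big)=O\big(d_k^{1/(1-\sigma)}\big),$$

which is (13).

Let $\theta=1$. The left side of (14) equals $1$ and the right side tends to $0$, so $F_k\le F^*$ for all large $k$. As $F_k\to F^*$, the values cannot be eventually strictly decreasing. Hence there are arbitrarily large $k$ with $p_k=0$, and for these $r_k=F_k-F^*\le0$. By monotonicity, $r_k=0$ for all large $k$. ∎

**Theorem 3.1** *(Rates for the function values) Let $\{x_k\}$ be generated by Algorithm 1, and suppose that $F$ has the KŁ property with power $\theta\in(0,1]$ at every critical point.*

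1. *If $\theta=1$, then $F(x_k)=F^*$ for all large $k$.*
2. *If $\theta\in[\frac12,1)$, then $|F(x_k)-F^*|=O(\rho^k)$ for some $\rho\in(0,1)$.*
3. *If $\theta\in(0,\frac12)$, then $|F(x_k)-F^*|=O\big(k^{-\frac1{1-2\theta}}\big)$.*

*The same estimates hold for $r_k$.*

*Proof* By (12), $|F_{k+1}-F^*|=O(r_k)$, so it suffices to estimate $r_k$. There is nothing to prove if $r_k$ is eventually zero, as it is when $\theta=1$. Otherwise $r_k>0$ for all large $k$.

If $\theta\in[\frac12,1)$, then (13) gives $r_{k+1}=r_k-d_k^2\le(1-K^{-2})r_k$. Take $\rho=1-K^{-2}$.

If $\theta<\frac12$, the convexity of $t\mapsto t^{2\theta-1}$ and (13) give

$$r_{k+1}^{2\theta-1}-r_k^{2\theta-1}\ge(1-2\theta)\,r_k^{2\theta-2}d_k^2\ge\frac{1-2\theta}{K^2}.$$

Thus $r_k^{2\theta-1}$ grows at least linearly in $k$, which is assertion 3. ∎

**Theorem 3.2** *(Rates for the iterates) Under the assumptions of Theorem 3.1, $\sum_k\|x_{k+1}-x_k\|<\infty$ and $\{x_k\}$ converges to a critical point $x^*$.*

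1. *If $\theta=1$, then $x_k=x^*$ for all large $k$.*
2. *If $\theta\in[\frac12,1)$, then $\|x_k-x^*\|=O(\rho^{k/2})$, with $\rho$ as in Theorem 3.1.*
3. *If $\theta\in(0,\frac12)$, then $\|x_k-x^*\|=O\big(k^{-\frac\theta{1-2\theta}}\big)$.*

*Proof* If $r_k$ is eventually zero, as it is when $\theta=1$, then so is $d_k$, and $\{x_k\}$ is eventually constant by (8). Otherwise, the concavity of $t\mapsto t^\sigma$ and (13) give, for large $k$,

$$r_k^\sigma-r_{k+1}^\sigma\ge\sigma r_k^{\sigma-1}d_k^2\ge\frac\sigma K\,d_k.$$

Summing and using (8), we obtain

$$\sum_{j\ge k}\|x_{j+1}-x_j\|=O(r_k^\sigma).$$

In either case $\{x_k\}$ has finite length and a limit $x^*$, which is critical by Theorem 2.1. The rates follow from $\|x_k-x^*\|=O(r_k^\sigma)$ and the estimates for $r_k$ in Theorem 3.1. ∎

**Remark 2** With the correction in Remark 1, Theorem 2.1 contains [13, Theorems 2.1 and 2.2], and Theorem 3.1 is [13, Theorem 3.1]. Theorem 3.2 strengthens [13, Theorem 3.2], which requires $\theta>\frac14$ and has the smaller sublinear exponent

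$$\frac{4\theta-1}{2(1-2\theta)}=\frac\theta{1-2\theta}-\frac12.$$

**Remark 3** The proofs do not use $Q_k$, so this safeguard may be dropped from (5). They use the stepsize rule only through the conclusion of Lemma 2.1. They therefore also cover a constant stepsize $\lambda\in(0,1/L_f)$, for which (3) holds with $\mu_0=\lambda L_f$.

## 4 Examples

### 4.1 The printed stepsize rule can cycle

Fix any admissible parameters, and run Algorithm 1 with $D_k$ replaced by the printed quantity

$$\widetilde D_k=f(x_k)-f(y_k)-\langle\nabla f(x_k),x_k-y_k\rangle.$$

Let $S=\{e_1,e_2,e_3\}$ be the standard basis of $\mathbb R^3$, with indices taken modulo $3$. Let $g$ be $0$ on $S$ and $+\infty$ elsewhere. Choose $0<\varepsilon<\min\{1/\lambda_1,2/c\}$, and let $f$ be a smooth, compactly supported function that agrees near $S$ with

$$u\mapsto\varepsilon u_1-\frac2{\lambda_1}\big(u_1^2u_2+u_2^2u_3+u_3^2u_1\big).$$

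The assumptions on (P) hold. Since the domain of $F$ is finite, the KŁ property holds vacuously at each of its points, with every power. We have

$$F(e_1)=\varepsilon,\qquad F(e_2)=F(e_3)=0,\qquad\nabla f(e_i)=\varepsilon e_1-\frac2{\lambda_1}e_{i+1}.$$

For $\lambda\ge\lambda_1$, coordinate $i+1$ of $e_i-\lambda\nabla f(e_i)$ exceeds $1$, and the other coordinates are at most $1$. Projecting onto $S$ gives $T_\lambda(e_i)=\{e_{i+1}\}$.

After a step from $y_k=x_{k-1}=e_i$ to $x_k=e_{i+1}$,

$$\widetilde D_k=\frac2{\lambda_1}\langle e_{i+2},e_{i+1}-e_i\rangle=0,$$

so the stepsize is not reduced. Test (4) fails because $2>c\varepsilon$, so the next step is a zero step. Starting from $x_0=e_1$, the iterates therefore cycle through $S$, and neither $\{x_k\}$ nor $\{F(x_k)\}$ converges.

Enlarging $c$ does not repair the statement. If $\gamma_k\equiv0$, the two kinds of step coincide and the same cycle occurs for every $c$.

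### 4.2 The sublinear exponents are optimal

Let $\theta\in(0,\frac12)$ and $q=1/\theta>2$. In Algorithm 1, take $n=1$, $f=0$, $g(x)=|x|^q$, $\gamma_k\equiv0$ and $x_0>0$. The only critical point is $0$, where (11) holds with $C=1/q$.

The iterates are positive and satisfy $x_k-x_{k+1}=q\lambda_{k+1}x_{k+1}^{q-1}$. By the convexity of $t\mapsto t^{2-q}$,

$$x_{k+1}^{2-q}-x_k^{2-q}\le(q-2)\,x_{k+1}^{1-q}(x_k-x_{k+1})\le q(q-2)\lambda_{\max}.$$

Hence, for some $\kappa>0$ and all $k\ge1$,

$$x_k\ge\kappa\,k^{-\frac\theta{1-2\theta}},\qquad F(x_k)\ge\kappa^q\,k^{-\frac1{1-2\theta}}.$$

These bounds match assertion 3 of Theorems 3.2 and 3.1, respectively.

## A Proof of Lemma 2.1

If (3) holds, then $\lambda_k\le\lambda_{k+1}\le e^{E_k}\lambda_k$. If it fails, then $\mu_1/L_f\le\lambda_{k+1}\le(\mu_1/\mu_0)\lambda_k$, where the lower bound comes from (2). So if (3) fails $N_k$ times in the first $k$ steps, then

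$$\min\Big\{\lambda_1,\frac{\mu_1}{L_f}\Big\}\le\lambda_{k+1}\le\lambda_1\Big(\frac{\mu_1}{\mu_0}\Big)^{N_k}\exp\Big(\sum_{j\ge1}E_j\Big).$$

Since $\mu_1<\mu_0$, this bounds $\lambda_k$ from both sides and shows that $N_k$ is bounded. ∎
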